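\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bb}[1]{\boldsymbol{#1}}
\newcommand{\rd}{{\rm d}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\tr}{\mathrm{tr}}
\allowdisplaybreaks

\title{A Gaussian product inequality for increasing functions\\ under an eigenvalue condition,\\ with applications to traces of Wishart matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gaussian product inequality (GPI) is shown to hold for all nonnegative nondecreasing functions of the absolute coordinates, in any dimension, as soon as the least eigenvalue $\lambda$ of the correlation matrix is at least $1/2$. Equivalently, the upper-tail counterpart of \v{S}id\'ak's inequality, which is false in general, is true under this condition. The number $1/2$ cannot be replaced by any number below $1/3$. For $0<\lambda<1/2$, the inequality holds once the variances in the lower bound are multiplied by $2\sqrt{\lambda(1-\lambda)}$, and this multiplier is optimal up to a factor of $\pi/\sqrt{8}<1.111$. A question of Genest and Ouimet is also answered: their bivariate product inequality for Bernstein functions fails in dimension three. Under a block form of the eigenvalue condition, it is recovered for any number of Wishart traces if the functions are complete Bernstein, or if the degrees of freedom are an integer and the blocks have size at most two.
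\end{abstract}

\noindent\textit{Keywords:} Bernstein function, Gaussian product inequality, plank problem, \v{S}id\'ak's inequality, trace, upper orthant order, Wishart distribution

\noindent\textit{2020 MSC:} Primary 60E15; Secondary 26A48, 52C17, 62H10

\section{Introduction\label{sec:1}}

Consider a Gaussian vector $\bb{Z}=(Z_1,\ldots,Z_d)$ with mean zero, unit variances and correlation matrix $R$. The subject of this paper is the inequality
\begin{equation}\label{eq:gpi}
\EE\left\{\prod_{i=1}^d f_i(Z_i^2)\right\}\ge\prod_{i=1}^d\EE\{f_i(Z_i^2)\},
\end{equation}
where $f_1,\ldots,f_d$ are nonnegative and nondecreasing on $[0,\infty)$. For the powers $f_i(x)=x^{\alpha_i}$, this is the Gaussian product inequality (GPI) conjectured by \citet{Frenkel} and \citet{LiWei}. It was recently proved by \citet{OG}, who established \eqref{eq:gpi} for the functions $x\mapsto e^{-s/x}$ with $s>0$ and then integrated over $s$; see also Theorem~D of \citet{MOM}. The functions that can be reached by such an integration are all analytic on $(0,\infty)$.

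Inequality \eqref{eq:gpi} holds for all nonnegative nondecreasing functions if and only if
\begin{equation}\label{eq:sidak}
\PP(|Z_1|>t_1,\ldots,|Z_d|>t_d)\ge\prod_{i=1}^d\PP(|Z_i|>t_i),\qquad t_1,\ldots,t_d\in[0,\infty).
\end{equation}
The corresponding bound for the events $\{|Z_i|\le t_i\}$ is valid for every $R$, by the classical theorem of \citet{Khatri} and \citet{Sidak67}. In contrast, \citet{Sidak71} showed that \eqref{eq:sidak} can fail. The standard sufficient conditions for \eqref{eq:sidak} in arbitrary dimension impose a special structure on $R$. \citet{Khatri} assumed correlations of product form. Total positivity of $(|Z_1|,\ldots,|Z_d|)$ also suffices, but it requires that the off-diagonal entries of $R^{-1}$ be nonpositive after a change of signs of the coordinates \citep{KR}. See \citet{ERR} for the role of orthant dependence in product inequalities.

The problem of finding classes of functions for which \eqref{eq:gpi} holds was taken up by \citet{GO}, in the wider setting of the traces $X_1,\ldots,X_d$ of the diagonal blocks of a Wishart matrix. Their Theorem~2 implies that
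\begin{equation}\label{eq:trace}
\EE\left\{\prod_{i=1}^d f_i(X_i)\right\}\ge\prod_{i=1}^d\EE\{f_i(X_i)\}
\end{equation}
for Bernstein functions when $d=2$. They asked whether that theorem has a version in higher dimensions.

It is shown here that a single condition on the spectrum of $R$, which involves neither the dimension nor the signs of the correlations, is enough for all nonnegative nondecreasing functions at once: \emph{inequalities \eqref{eq:gpi} and \eqref{eq:sidak} hold whenever the least eigenvalue of $R$ is at least $1/2$.} More generally, if this eigenvalue is at least $\lambda\in(0,1/2]$, then \eqref{eq:gpi} holds with $f_i(v_\lambda Z_i^2)$ in place of $f_i(Z_i^2)$ on the right-hand side, where
\begin{equation}\label{eq:v}
v_\lambda=2\sqrt{\lambda(1-\lambda)}.
\end{equation}

Definitions are collected in Section~\ref{sec:2}. The main result is proved in Section~\ref{sec:3}, where it is also shown that $v_\lambda$ is within a factor of $\pi/\sqrt8$ of the best possible constant. Section~\ref{sec:4} gives a trivariate counterexample to \eqref{eq:trace} for Bernstein functions, followed by conditions under which \eqref{eq:trace} holds in every dimension. Related work and remaining questions are discussed in Section~\ref{sec:5}.

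\section{Traces of Wishart matrices and the upper orthant order\label{sec:2}}

In what follows, $|A|$ is the determinant of $A$, the abbreviation SPD stands for symmetric positive definite, and $A\succeq B$ means that $A-B$ is positive semidefinite. Expectations of nonnegative random variables may be infinite, with $0\times\infty=0$. The first definition follows \citet{GO}.

\begin{definition}[Trace-Wishart distribution]
Let $p=p_1+\cdots+p_d$ with $p_1,\ldots,p_d\in\N=\{1,2,\ldots\}$, let $2\alpha\in\N\cup(p-1,\infty)$, and let $\Sigma$ be an SPD matrix with blocks $\Sigma_{ij}$ of size $p_i\times p_j$. One writes $\bb{X}\sim\mathrm{TW}_{p_1,\ldots,p_d}(\alpha,\Sigma)$ if $\bb{X}$ is distributed as the vector of traces of the diagonal blocks of a $\mathrm{Wishart}_p(2\alpha,\Sigma/2)$ matrix, that is, if
\[
\EE\big(e^{-\bb{t}^\top\bb{X}}\big)=|\Id_p+\diag(t_1\Id_{p_1},\ldots,t_d\Id_{p_d})\Sigma|^{-\alpha},\qquad\bb{t}\in[0,\infty)^d.
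\]
\end{definition}

For instance, $(Z_1^2,\ldots,Z_d^2)\sim\mathrm{TW}_{1,\ldots,1}(1/2,2R)$ when $R$ is nonsingular. The block diagonal part of $\Sigma$ is denoted by $\Sigma^\star=\diag(\Sigma_{11},\ldots,\Sigma_{dd})$. A vector $\bb{X}^\star\sim\mathrm{TW}_{p_1,\ldots,p_d}(\alpha,\Sigma^\star)$ has the margins of $\bb{X}$ and independent components.

\begin{definition}[Upper orthant order]
For random vectors $\bb{A}$ and $\bb{B}$ in $\R^d$, the notation $\bb{A}\preceq_{\mathrm{uo}}\bb{B}$ means that $\PP(A_1>t_1,\ldots,A_d>t_d)\le\PP(B_1>t_1,\ldots,B_d>t_d)$ for every $\bb{t}\in\R^d$.
\end{definition}

Three elementary properties of this order are needed; see Section~6.G of \citet{SS}. First, if all components are almost surely positive, it is enough to consider $\bb{t}\in(0,\infty)^d$. Second, $\bb{A}\preceq_{\mathrm{uo}}\bb{B}$ implies that $\EE\{\prod_if_i(A_i)\}\le\EE\{\prod_if_i(B_i)\}$ for nonnegative nondecreasing functions, because the formula
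\begin{equation}\label{eq:layer}
f(x)=\int_0^\infty\mathbf{1}\{f(x)>r\}\,\rd r
\end{equation}
represents any such function as a mixture of indicators of upper half-lines. Third, the order is preserved under sums of independent vectors, as one sees by conditioning and replacing one summand at a time.

\section{Extension of a result of \citet{OG} concerning inequality~(1)\label{sec:3}}

The main result is stated for a product in which the first $d_1$ factors are arbitrary and the others are powers. The case $d_1=d$ is the one announced in the introduction, while the case $d_1=0$ with $\bb{m}=\bb{0}$ is the GPI.

\begin{theorem}\label{thm:1}
Let $\bb{Z}$ be a centered Gaussian vector in $\R^d$ with unit variances and nonsingular correlation matrix $R$. Let $d_1\in\{0,\ldots,d\}$ and $\lambda\in(0,1/2]$, and assume that $R\succeq\lambda P$, where $P$ is the orthogonal projection onto the first $d_1$ coordinates. Then for every $\bb{m}\in\R^d$, all nonnegative nondecreasing functions $f_1,\ldots,f_{d_1}$ on $[0,\infty)$, and all reals $\alpha_{d_1+1},\ldots,\alpha_d\in(0,\infty)$, one has
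\[
\EE\left[\prod_{i=1}^{d_1}f_i\{(Z_i-m_i)^2\}\prod_{i=d_1+1}^d|Z_i-m_i|^{2\alpha_i}\right]\ge\prod_{i=1}^{d_1}\EE\{f_i(v_\lambda Z_i^2)\}\prod_{i=d_1+1}^d\EE\big(|Z_i|^{2\alpha_i}\big).
\]
In particular, inequalities \eqref{eq:gpi} and \eqref{eq:sidak} hold whenever $R\succeq\Id_d/2$.
\end{theorem}

The proof goes through a family of functions which are neither bounded nor monotone. For $s>0$ and $x\ge0$, set
\[
k_s(x)=\sqrt{\frac{x}{x-s}}\quad\text{if }x>s,\qquad k_s(x)=0\quad\text{if }x\le s.
\]
Note that $k_s(rx)=k_{s/r}(x)$ for $r>0$. If $N$ is standard Gaussian and $\Theta$ is uniform on $(0,2\pi)$, then for every $x>0$,
\begin{align}
\EE\{k_s(xN^2)\}&=\int_s^\infty\frac{e^{-y/(2x)}}{\sqrt{2\pi x(y-s)}}\,\rd y=e^{-s/(2x)},\label{eq:kN}\\
\EE\{k_s(x\cos^2\Theta)\}&=\mathbf{1}(x>s).\label{eq:kT}
\end{align}
Identity \eqref{eq:kT} is trivial when $x\le s$. When $x>s$, its left-hand side is the beta integral $\pi^{-1}\int_s^x\{(y-s)(x-y)\}^{-1/2}\,\rd y=1$.

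Two lemmas are required. The first is due to \citet{OG}: up to normalization, the first and third identities in \eqref{eq:w} are their Eq.~(7), and the second is read off from the same orthogonal matrix. Their argument is included for completeness.

\begin{lemma}\label{lem:1}
Let $M$ be an SPD matrix of size $d\times d$ and let $a_1,\ldots,a_d\in(0,\infty)$. For $\bb{u}\in(\R\setminus\{0\})^d$, define
\[
\bb{h}(\bb{u})=(a_1/u_1,\ldots,a_d/u_d)^\top,\qquad T(\bb{u})=\bb{u}-M\bb{h}(\bb{u}).
\]
Then $T$ has positive Jacobian and maps each of the $2^d$ open orthants diffeomorphically onto $\R^d$. Given $\bb{x}\in\R^d$, let $\bb{u}_b$ be its preimage in the orthant $b$, and put $\bb{h}_b=\bb{h}(\bb{u}_b)$ and $w_b=1/|T'(\bb{u}_b)|$. Then
\begin{equation}\label{eq:w}
\sum_bw_b=1,\qquad\sum_bw_b\bb{h}_b=\bb{0},\qquad\sum_bw_b\bb{h}_b\bb{h}_b^\top=\diag(a_1/M_{11},\ldots,a_d/M_{dd}).
\end{equation}
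\end{lemma}

The second lemma is the key step. Its proof retains the use of Jensen's inequality made by \citet{OG}, and it reduces to their Eq.~(8) when $d_1=0$ and $\bb{m}=\bb{0}$. The new idea is to apply Lemma~\ref{lem:1} to $R-\lambda P$ instead of $R$, and to use the part $\lambda P$ thus withheld to pay for a second change of variables, $u\mapsto u+s/(4u)$, whose range omits the interval $(-\sqrt s,\sqrt s)$.

\begin{lemma}\label{lem:2}
Let $\bb{Z}$, $d_1$, $\lambda$ and $\bb{m}$ be as in Theorem~\ref{thm:1}. For all positive reals $s_1,\ldots,s_{d_1}$ and $a_{d_1+1},\ldots,a_d$, one has
\begin{equation}\label{eq:key}
\EE\left[\prod_{i\le d_1}k_{s_i}\{(Z_i-m_i)^2\}\prod_{i>d_1}\exp\left\{-\frac{a_i^2}{2(Z_i-m_i)^2}\right\}\right]\ge\exp\left(-\sum_{i\le d_1}\frac{s_i}{2v_\lambda}-\sum_{i>d_1}a_i\right).
\end{equation}
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:1}]
The equation $T(\bb{u})=\bb{x}$ says that $\bb{h}(\bb{u})$ is a critical point of
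\[
\bb{h}\mapsto\frac12\bb{h}^\top M\bb{h}+\bb{x}^\top\bb{h}-\sum_{i=1}^da_i\ln|h_i|.
\]
On each orthant, this function is strictly convex and tends to infinity both at the boundary and at infinity. Hence there is exactly one solution in each orthant. For vectors $\bb{h},\bb{h}'\in\R^d$, an expansion in principal minors gives
\[
D(\bb{h},\bb{h}'):=|\Id_d+M\,\diag(h_ih_i'/a_i)|=\sum_{S\subseteq\{1,\ldots,d\}}|M_S|\prod_{i\in S}\frac{h_ih_i'}{a_i},
\]
where $M_S$ is the principal submatrix indexed by $S$ and $|M_\emptyset|=1$. Thus $|T'(\bb{u})|=D\{\bb{h}(\bb{u}),\bb{h}(\bb{u})\}>0$, and the first claim follows.

If $b\ne b'$, the equality $T(\bb{u}_b)=T(\bb{u}_{b'})$ can be written as
\[
\{\Id_d+M\,\diag(h_{b,i}h_{b',i}/a_i)\}(\bb{u}_b-\bb{u}_{b'})=\bb{0},
\]
so that $D(\bb{h}_b,\bb{h}_{b'})=0$. As $D(\bb{h}_b,\bb{h}_b)=1/w_b$, the $2^d\times2^d$ matrix with entries
\[
O_{bS}=\sqrt{w_b|M_S|}\,\prod_{i\in S}\frac{h_{b,i}}{\sqrt{a_i}}
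\]
has orthonormal rows. Its columns are then orthonormal too. For the columns indexed by the empty set and the singletons, this is \eqref{eq:w}.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:2}]
Since $R$ is nonsingular, $R-\lambda'P$ is SPD for every $\lambda'\in(0,\lambda)$. The left-hand side of \eqref{eq:key} does not involve $\lambda$ and the right-hand side is continuous in $\lambda$. One may therefore assume that $M=R-\lambda P$ is SPD. Set
\[
c=\sqrt{\lambda(1-\lambda)}=v_\lambda/2,\qquad a_i=s_i/(4c)\quad\text{for }i\le d_1,
\]
so that the right-hand side of \eqref{eq:key} equals $\exp(-a_1-\cdots-a_d)$. Let $\bb{h}$ and $T$ be as in Lemma~\ref{lem:1}, let $\gamma$ be the density of $\bb{Z}$, and denote the left-hand side of \eqref{eq:key} by $L$.

For $s>0$, the equation $y=u+s/(4u)$ has no real solution if $y^2<s$. If $y^2>s$, it has the two solutions $u_\pm=(y\pm\sqrt{y^2-s})/2$, and
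\[
\left|\frac{\rd u_+}{\rd y}\right|+\left|\frac{\rd u_-}{\rd y}\right|=\frac{|y|}{\sqrt{y^2-s}}=k_s(y^2).
\]
In other words, the image of Lebesgue measure under $u\mapsto u+s/(4u)$ is $k_s(y^2)\,\rd y$. Applying this fact in each of the first $d_1$ coordinates, one finds that
\begin{equation}\label{eq:L}
L=\int_{\R^d}\gamma\{\bb{m}+\bb{u}+cP\bb{h}(\bb{u})\}\exp\left\{-\frac12\sum_{i>d_1}h_i(\bb{u})^2\right\}\rd\bb{u}.
\end{equation}

Next, the change of variables $\bb{x}=T(\bb{u})$ on each orthant and the first identity in \eqref{eq:w} show that $\bb{u}\mapsto\gamma\{\bb{m}+T(\bb{u})\}$ is a probability density. Let $\bb{U}$ have this density, and put $\bb{G}=\bb{m}+T(\bb{U})$ and $\bb{H}=\bb{h}(\bb{U})$. By the same change of variables, $\bb{G}$ has density $\gamma$ and, given $\bb{G}$, the vector $\bb{H}$ takes the value $\bb{h}_b$ with probability $w_b$, where $\bb{x}=\bb{G}-\bb{m}$. It follows from \eqref{eq:w} that
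\begin{equation}\label{eq:mom}
\EE(\bb{H}\mid\bb{G})=\bb{0},\qquad\EE(\bb{H}\bb{H}^\top)=\diag(a_1/M_{11},\ldots,a_d/M_{dd}).
\end{equation}

Let $B=M+cP=R+(c-\lambda)P$. Then $\bb{m}+\bb{U}+cP\bb{H}=\bb{G}+B\bb{H}$, and \eqref{eq:L} becomes
\begin{align*}
L&=\EE\left\{\frac{\gamma(\bb{G}+B\bb{H})}{\gamma(\bb{G})}\exp\left(-\frac12\sum_{i>d_1}H_i^2\right)\right\}\\
&=\EE\left\{\exp\left(-\bb{G}^\top R^{-1}B\bb{H}-\frac12\bb{H}^\top BR^{-1}B\bb{H}-\frac12\sum_{i>d_1}H_i^2\right)\right\}.
\end{align*}
The last exponent is integrable because $\bb{G}$ and $\bb{H}$ are square integrable. As $M_{ii}=1$ for $i>d_1$, Jensen's inequality and \eqref{eq:mom} yield
\begin{equation}\label{eq:jensen}
\ln L\ge-\frac12\sum_{i=1}^d\frac{(BR^{-1}B)_{ii}}{M_{ii}}\,a_i-\frac12\sum_{i>d_1}a_i.
\end{equation}

It remains to bound the diagonal entries of
\[
BR^{-1}B=R+2(c-\lambda)P+(c-\lambda)^2PR^{-1}P.
\]
They are equal to $1$ for $i>d_1$. The hypothesis $R\succeq\lambda P$ means that the eigenvalues of $R^{-1/2}PR^{-1/2}$ are at most $1/\lambda$, and $PR^{-1}P$ has the same eigenvalues. Therefore, for $i\le d_1$,
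\[
(BR^{-1}B)_{ii}\le1+2(c-\lambda)+\frac{(c-\lambda)^2}{\lambda}=1-\lambda+\frac{c^2}{\lambda}=2(1-\lambda)=2M_{ii}.
\]
Substitution in \eqref{eq:jensen} gives $\ln L\ge-a_1-\cdots-a_d$, as required.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:1}]
By \eqref{eq:kN} and the classical formula $\EE\{e^{-a^2/(2N^2)}\}=e^{-a}$ for $a>0$, Lemma~\ref{lem:2} states that
\begin{equation}\label{eq:multi}
\EE\left[\prod_{i=1}^dg_i\{(Z_i-m_i)^2\}\right]\ge\prod_{i\le d_1}\EE\{g_i(v_\lambda Z_i^2)\}\prod_{i>d_1}\EE\{g_i(Z_i^2)\}
\end{equation}
when $g_i=k_{s_i}$ for $i\le d_1$ and $g_i(x)=e^{-a_i^2/(2x)}$ for $i>d_1$. Both sides of \eqref{eq:multi} are linear in each $g_i$. By Tonelli's theorem, the inequality persists when each $g_i$ is replaced by its integral with respect to a positive measure on its parameter.

For $i\le d_1$ and $t>0$, identity \eqref{eq:kT} gives $\mathbf{1}(x>t)=\EE\{k_{t/\cos^2\Theta}(x)\}$. Hence $g_i$ may be the indicator of $(t,\infty)$, and the value $t=0$ is covered by monotone convergence. Endpoints are immaterial because the margins have no atoms, so \eqref{eq:layer} allows one to take $g_i=f_i$. For $i>d_1$, the choice $g_i(x)=x^{\alpha_i}$ is permitted because
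\[
\int_0^\infty a^{2\alpha_i-1}e^{-a^2/(2x)}\,\rd a=2^{\alpha_i-1}\Gamma(\alpha_i)\,x^{\alpha_i}.
\]
The last statement of the theorem is the case $d_1=d$, $\bb{m}=\bb{0}$ and $\lambda=1/2$, for which $v_\lambda=1$.
\end{proof}

The freedom in the choice of $\bb{m}$ has the following geometric consequence.

\begin{corollary}\label{cor:1}
Let $\bb{e}_1,\ldots,\bb{e}_d$ be unit vectors in $\R^d$ whose Gram matrix satisfies $R\succeq\lambda\Id_d$ for some $\lambda\in(0,1/2]$. Given $\bb{m}\in\R^d$ and $t_1,\ldots,t_d\in(0,\infty)$, let
\[
K=\{\bb{x}\in\R^d:|\bb{e}_i^\top\bb{x}-m_i|\ge t_i\text{ for all }i\}.
\]
\begin{enumerate}[(a)]
\item The standard Gaussian measure of $K$ is at least $\prod_{i=1}^d\PP(\sqrt{v_\lambda}\,|N|\ge t_i)$.
\item If $t_1^2+\cdots+t_d^2\le v_\lambda$, then $K$ meets the closed Euclidean unit ball.
\end{enumerate}
\end{corollary}

\begin{proof}[\bf Proof of Corollary~\ref{cor:1}]
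Let $\bb{\xi}$ be standard Gaussian in $\R^d$. Part~(a) is Theorem~\ref{thm:1} with $Z_i=\bb{e}_i^\top\bb{\xi}$ and $d_1=d$. For part~(b), let $\delta$ be the distance from the origin to the nonempty closed set $K$. For $r>0$, part~(a) applied to $rK$ gives
\[
\PP(\|\bb{\xi}\|\ge r\delta)\ge\PP(\bb{\xi}\in rK)\ge\prod_{i=1}^d\PP(\sqrt{v_\lambda}\,|N|\ge rt_i).
\]
Taking logarithms, dividing by $r^2$ and letting $r\to\infty$, one gets $\delta^2\le(t_1^2+\cdots+t_d^2)/v_\lambda\le1$.
\end{proof}

For arbitrary real unit vectors, the conclusion of part~(b) is guaranteed by the condition $\sum_it_i\le1$ of \citet{Bang}. When $\lambda=1/2$, Corollary~\ref{cor:1} relaxes it to $\sum_it_i^2\le1$, which is the condition in the complex plank theorem of \citet{Ball}.

To appreciate the constant in Theorem~\ref{thm:1}, note that there is an easy bound with $\lambda$ in place of $v_\lambda$ when $d_1=d$. Indeed, $\bb{Z}$ is then the sum of an $\mathcal{N}(\bb{0},\lambda\Id_d)$ vector and an independent vector, on which one can condition before using the inequality of \citet{Anderson} in each coordinate. That argument yields \eqref{eq:sidak} only for $R=\Id_d$, and it has the wrong order as $\lambda\to0$. The next result shows that $v_\lambda$ is close to optimal over the whole range.

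\begin{theorem}\label{thm:2}
For $\lambda\in(0,1/2]$, let $v_\lambda^\star$ be the supremum of the reals $v>0$ such that
\begin{equation}\label{eq:best}
\PP(Z_1^2>t_1,\ldots,Z_d^2>t_d)\ge\prod_{i=1}^d\PP(vZ_i^2>t_i)
\end{equation}
for every $d\in\N$, every correlation matrix $R\succeq\lambda\Id_d$, and every $\bb{t}\in(0,\infty)^d$, where $\bb{Z}\sim\mathcal{N}(\bb{0},R)$. Then
\[
v_\lambda\le v_\lambda^\star\le\min_{n\ge2}\,n\left\{(1-\lambda)\sin^2\left(\frac{\pi}{2n}\right)+\frac\lambda2\right\}\le\frac{\pi}{\sqrt8}\,v_\lambda.
\]
Moreover, for each $\lambda\in(0,1/3)$, inequality \eqref{eq:sidak} fails for some $3\times3$ correlation matrix $R\succeq\lambda\Id_3$.
\end{theorem}

\begin{proof}[\bf Proof of Theorem~\ref{thm:2}]
The first inequality follows from Theorem~\ref{thm:1}. For the second, fix an integer $n\ge2$, put $\theta_n=\pi/(2n)$, and let $\bb{e}_i\in\R^2$ be the unit vector with polar angle $i\pi/n$. Define
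\[
Z_i=\sqrt{1-\lambda}\,\bb{e}_i^\top\bb{\xi}+\sqrt\lambda\,\eta_i,\qquad i\in\{1,\ldots,n\},
\]
where $\bb{\xi}\in\R^2$ and $\bb{\eta}\in\R^n$ are independent standard Gaussian vectors. The correlation matrix of $\bb{Z}$ satisfies $R\succeq\lambda\Id_n$.

The lines orthogonal to $\bb{e}_1,\ldots,\bb{e}_n$ cut the plane into sectors of angle $2\theta_n$. If $\bb{\xi}$ lies in a sector bounded by the lines with indices $i\ne j$, then for some $\beta\in[0,2\theta_n]$,
\[
|\bb{e}_i^\top\bb{\xi}|+|\bb{e}_j^\top\bb{\xi}|=\|\bb{\xi}\|\{\sin\beta+\sin(2\theta_n-\beta)\}\le2\|\bb{\xi}\|\sin\theta_n.
\]
Hence $(|Z_i|+|Z_j|)/2\le\sqrt{1-\lambda}\,\|\bb{\xi}\|\sin\theta_n+\sqrt{\lambda/2}\,\|\bb{\eta}\|$. By the Cauchy--Schwarz inequality,
\[
\min(Z_1^2,\ldots,Z_n^2)\le\kappa_n(\|\bb{\xi}\|^2+\|\bb{\eta}\|^2),\qquad\kappa_n=(1-\lambda)\sin^2\theta_n+\lambda/2.
\]
Take $t_1=\cdots=t_n=t\to\infty$ in \eqref{eq:best}. The left-hand side is at most $\exp\{-t/(2\kappa_n)+o(t)\}$, and the right-hand side equals $\exp\{-nt/(2v)+o(t)\}$. Therefore $v\le n\kappa_n$, which is the second inequality. As $3\kappa_3=3(1+\lambda)/4<1$ for $\lambda<1/3$, the last statement follows as well.

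For the third inequality, let $r=\sqrt{\lambda/\{2(1-\lambda)\}}$, which belongs to $(0,\pi/4)$. Then
\[
\frac{n\kappa_n}{v_\lambda}=\frac{\pi}{\sqrt8}\times\frac{\sin^2\theta_n+r^2}{2\theta_nr},
\]
so it suffices to find $n\ge2$ with $(\theta_n-r)^2\le\theta_n^2-\sin^2\theta_n$. For $\theta\in(0,\pi/4]$, one has $\theta^2-\sin^2\theta\ge\theta^4/3-2\theta^6/45\ge\theta^4/4$. It is thus enough that $|\theta_n-r|\le\theta_n^2/2$. Because
\[
\theta_n-\theta_{n+1}=2\theta_n\theta_{n+1}/\pi\le(\theta_n^2+\theta_{n+1}^2)/2,
\]
the intervals $[\theta_n-\theta_n^2/2,\theta_n+\theta_n^2/2]$ with $n\ge2$ cover $(0,\pi/4]$, and one of them contains $r$.
\end{proof}

\section{Extension of a result of \citet{GO} concerning inequality~(3)\label{sec:4}}

Three nested classes of functions are involved in this section. The integral representations below are those of Theorems~3.2, 6.2 and 8.2 of \citet{SSV}.

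\begin{definition}[Bernstein functions and two subclasses]\label{def:3}
Consider a finite function on $[0,\infty)$ of the form
\[
f(x)=a+bx+\int_{(0,\infty)}\psi(tx)\,\mu(\rd t),
\]
where $a,b\in[0,\infty)$ and $\mu$ is a positive measure. It is called a Bernstein function if $\psi(x)=1-e^{-x}$, a complete Bernstein function if $\psi(x)=x/(1+x)$, and a Thorin--Bernstein function if $\psi(x)=\ln(1+x)$.
\end{definition}

Theorem~2 of \citet{GO} deduces \eqref{eq:trace}, for $d=2$ and Bernstein functions with $b=0$, from the fact that the Laplace transform of $\bb{X}$ dominates that of $\bb{X}^\star$. This domination holds in every dimension, by Fischer's determinantal inequality. The conclusion does not.

\begin{proposition}\label{prop:1}
There exists a nonsingular centered Gaussian vector $(Z_1,Z_2,Z_3)$ such that \eqref{eq:trace} fails for $X_i=Z_i^2$ and the Bernstein functions $f_1(x)=f_2(x)=f_3(x)=1-e^{-4x}$.
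\end{proposition}

\begin{proof}[\bf Proof of Proposition~\ref{prop:1}]
First let $R$ be the correlation matrix whose off-diagonal entries all equal $-1/2$. The expectation of $\exp(-4\sum_{i\in S}Z_i^2)$ is $|\Id+8R_S|^{-1/2}$, which equals $1/3$, $1/\sqrt{65}$ or $1/13$ according as $S$ has one, two or three elements. Consequently,
\[
\EE\left\{\prod_{i=1}^3\big(1-e^{-4Z_i^2}\big)\right\}=\frac{3}{\sqrt{65}}-\frac1{13}<\frac8{27}=\prod_{i=1}^3\EE\big(1-e^{-4Z_i^2}\big).
\]
The strict inequality amounts to $1053^2=1108809<1115465=65\times131^2$. By continuity, it persists for the nonsingular matrix $(1-\varepsilon)R+\varepsilon\Id_3$ when $\varepsilon>0$ is small.
\end{proof}

A restriction on the distribution or on the functions is thus unavoidable. The following result offers three ways of trading one against the other.

\begin{theorem}\label{thm:3}
Let $\bb{X}\sim\mathrm{TW}_{p_1,\ldots,p_d}(\alpha,\Sigma)$ with $2\alpha\in\N\cup(p-1,\infty)$ and $\Sigma$ SPD. If $\Sigma\succeq\lambda\Sigma^\star$ for some $\lambda\in(0,1/2]$, then
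\begin{equation}\label{eq:tracev}
\EE\left\{\prod_{i=1}^df_i(X_i)\right\}\ge\prod_{i=1}^d\EE\{f_i(v_\lambda X_i)\}
\end{equation}
in each of the following two cases.
\begin{enumerate}
\item[(a)] The functions $f_i$ are nonnegative and nondecreasing, $2\alpha\in\N$, and $p_1,\ldots,p_d\in\{1,2\}$.
\item[(b)] The maps $y\mapsto f_i(1/y)$ are completely monotone on $(0,\infty)$.
\end{enumerate}
Furthermore, inequality \eqref{eq:trace} holds for every SPD matrix $\Sigma$ in the following case.
\begin{enumerate}
\item[(c)] The maps $y\mapsto f_i(1/y^2)$ are completely monotone on $(0,\infty)$.
\end{enumerate}
\end{theorem}

Parts (b) and (c) rest on a reduction to the Gaussian case which remains valid when $2\alpha$ is not an integer.

\begin{lemma}\label{lem:3}
Let $\bb{X}$ be as in Theorem~\ref{thm:3}, and let $N_1,\ldots,N_d$ be standard Gaussian variables which are mutually independent and independent of $\bb{X}$. There exists a random SPD matrix $C$ of size $d\times d$ with the following properties.
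\begin{enumerate}[(i)]
\item The vector $(N_1\sqrt{X_1},\ldots,N_d\sqrt{X_d})$ has the same law as a vector which is $\mathcal{N}(\bb{0},C)$ given $C$.
\item The vector $(C_{11},\ldots,C_{dd})$ has the same law as $\bb{X}^\star$.
\item If $\Sigma\succeq\lambda\Sigma^\star$ for some $\lambda>0$, then $C\succeq\lambda\,\diag(C_{11},\ldots,C_{dd})$.
\end{enumerate}
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:3}]
Let $V\sim\mathrm{Wishart}_p(2\alpha,\Id_p/2)$ be partitioned like $\Sigma$, so that $\EE\{e^{-\tr(AV)}\}=|\Id_p+A|^{-\alpha}$ for every $A\succeq0$. Define $C_{ij}=\tr(\Sigma_{ij}V_{ji})$. Given $\bb{s}\in\R^d$, write $S=\diag(s_1\Id_{p_1},\ldots,s_d\Id_{p_d})$. Then
\[
\bb{s}^\top C\bb{s}=\tr(S\Sigma SV),\qquad\sum_{i=1}^ds_i^2C_{ii}=\tr(S\Sigma^\star SV).
\]
Since $V\succeq0$, these two formulas imply (iii). The second one gives $\EE\{\exp(-\sum_is_i^2C_{ii})\}=|\Id_p+S^2\Sigma^\star|^{-\alpha}$, which is (ii). As $\Sigma\succeq\varepsilon\Sigma^\star$ for some $\varepsilon>0$, it follows that $C$ is almost surely SPD. Finally,
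\[
\EE\big(e^{-\bb{s}^\top C\bb{s}/2}\big)=|\Id_p+S\Sigma S/2|^{-\alpha}=\EE\left\{\exp\left(-\frac12\sum_{i=1}^ds_i^2X_i\right)\right\},
\]
so the two vectors in (i) have the same characteristic function.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:3}]
After rescaling the coordinates, Lemma~\ref{lem:2} with $d_1=d$ and identity \eqref{eq:kN} show that if $\bb{Z}\sim\mathcal{N}(\bb{0},\Gamma)$ for an SPD matrix $\Gamma\succeq\lambda\,\diag(\Gamma_{11},\ldots,\Gamma_{dd})$, then for every $\bb{s}\in(0,\infty)^d$,
\begin{equation}\label{eq:scaled}
\EE\left\{\prod_{i=1}^dk_{s_i}(Z_i^2)\right\}\ge\prod_{i=1}^de^{-s_i/(2v_\lambda\Gamma_{ii})}=\prod_{i=1}^d\EE\{k_{s_i}(v_\lambda Z_i^2)\}.
\end{equation}

To prove (a), suppose first that $2\alpha=1$. Then one can take $X_i=\|\bb{Y}_i\|^2$, where $(\bb{Y}_1,\ldots,\bb{Y}_d)\sim\mathcal{N}(\bb{0},\Sigma/2)$. Let $\Theta_1,\ldots,\Theta_d$ be independent uniform angles, independent of this Gaussian vector. Put $\bb{\omega}_i=(\cos\Theta_i,\sin\Theta_i)^\top$ if $p_i=2$ and $\bb{\omega}_i=\cos\Theta_i$ if $p_i=1$, and let $Z_i=\bb{\omega}_i^\top\bb{Y}_i$. In both cases, $Z_i^2$ is distributed as $X_i\cos^2\Theta_i$ given $\bb{Y}_i$.

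Given the angles, $\bb{Z}$ is Gaussian with covariances $\Gamma_{ij}=\bb{\omega}_i^\top\Sigma_{ij}\bb{\omega}_j/2$. This matrix almost surely satisfies the hypothesis of \eqref{eq:scaled}, because $\Sigma\succeq\lambda\Sigma^\star$. Moreover, $\Gamma_{ii}$ depends on $\Theta_i$ only. Averaging \eqref{eq:scaled} over the angles and using \eqref{eq:kT} on both sides, one obtains
\[
\PP(X_1>s_1,\ldots,X_d>s_d)=\EE\left\{\prod_{i=1}^dk_{s_i}(Z_i^2)\right\}\ge\prod_{i=1}^d\EE\{k_{s_i}(v_\lambda Z_i^2)\}=\prod_{i=1}^d\PP(v_\lambda X_i>s_i).
\]
Thus $v_\lambda\bb{X}^\star\preceq_{\mathrm{uo}}\bb{X}$. For general $2\alpha\in\N$, the vectors $\bb{X}$ and $\bb{X}^\star$ are sums of $2\alpha$ independent copies of those just considered. The same ordering therefore holds, and it implies \eqref{eq:tracev}.

Turning to (b), use in succession identity \eqref{eq:kN}, Lemma~\ref{lem:3}~(i), inequality \eqref{eq:scaled} conditionally on $C$, and Lemma~\ref{lem:3}~(ii). This gives
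\[
\EE\left\{\prod_{i=1}^de^{-s_i/(2X_i)}\right\}=\EE\left\{\prod_{i=1}^dk_{s_i}(X_iN_i^2)\right\}\ge\EE\left\{\prod_{i=1}^de^{-s_i/(2v_\lambda C_{ii})}\right\}=\prod_{i=1}^d\EE\big\{e^{-s_i/(2v_\lambda X_i)}\big\}.
\]
The inequality between the two ends extends to $\bb{s}\in[0,\infty)^d$ by continuity. By Bernstein's theorem \citep[Theorem~1.4]{SSV}, one has $f_i(x)=\int_{[0,\infty)}e^{-s/(2x)}\mu_i(\rd s)$ for some positive measure $\mu_i$, so \eqref{eq:tracev} follows from Tonelli's theorem.

For (c), apply instead Lemma~\ref{lem:2} with $d_1=0$ conditionally on $C$. For positive reals $a_1,\ldots,a_d$,
\[
\EE\left(\prod_{i=1}^de^{-a_i/\sqrt{X_i}}\right)=\EE\left\{\prod_{i=1}^de^{-a_i^2/(2X_iN_i^2)}\right\}\ge\EE\left(\prod_{i=1}^de^{-a_i/\sqrt{C_{ii}}}\right)=\prod_{i=1}^d\EE\big(e^{-a_i/\sqrt{X_i}}\big).
\]
Each $f_i$ is a mixture of the functions $x\mapsto e^{-a/\sqrt x}$ with $a\ge0$, and one concludes as in (b).
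\end{proof}

The positive part of the answer to the question of \citet{GO} can now be stated.

\begin{corollary}\label{cor:2}
Let $\bb{X}\sim\mathrm{TW}_{p_1,\ldots,p_d}(\alpha,\Sigma)$ with $2\alpha\in\N\cup(p-1,\infty)$ and $\Sigma$ SPD. Inequality \eqref{eq:trace} holds in every dimension $d$
\begin{enumerate}[(a)]
\item for all Bernstein functions, if $\Sigma\succeq\Sigma^\star/2$, $2\alpha\in\N$ and $p_1,\ldots,p_d\in\{1,2\}$;
\item for all complete Bernstein functions, if $\Sigma\succeq\Sigma^\star/2$;
\item for all Thorin--Bernstein functions.
\end{enumerate}
\end{corollary}

\begin{proof}[\bf Proof of Corollary~\ref{cor:2}]
Each statement follows from the corresponding part of Theorem~\ref{thm:3}, applied to the constant, linear and kernel terms in Definition~\ref{def:3} and then integrated. For (a), these terms are nonnegative and nondecreasing. For (b), the maps $y\mapsto1/y$ and $y\mapsto t/(t+y)$ are completely monotone. For (c), the same is true of $y\mapsto1/y^2$ and of
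\[
y\mapsto\ln(1+t/y^2)=2\int_0^\infty e^{-yu}\,\frac{1-\cos(u\sqrt t)}{u}\,\rd u.\qedhere
\]
\end{proof}

Part~(c) uses only Lemma~\ref{lem:3} and the bound of \citet{OG}. Parts (a) and (b) depend on the new case $d_1=d$ of Lemma~\ref{lem:2}. By Proposition~\ref{prop:1}, the condition on $\Sigma$ in part~(a) cannot be dropped.

\section{Closing comments\label{sec:5}}

The condition $R\succeq\Id_d/2$ holds exactly when $\bb{Z}$ is distributed as $(\bb{Y}+\bb{\eta})/\sqrt2$, where $\bb{Y}$ is an arbitrary centered Gaussian vector with unit variances and $\bb{\eta}$ is an independent standard Gaussian vector. Theorem~\ref{thm:1} thus establishes \eqref{eq:sidak} for every factor model in which the specific factors account for at least half of each variance, whatever the number of common factors and the signs of the loadings. By Gershgorin's theorem, it also applies when $\sum_{j\ne i}|R_{ij}|\le1/2$ for all $i$.

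Only fully factorized lower bounds have been considered here. Conjecture~1 of \citet{GO} concerns products of powers of traces which are split into two groups. It was proved for $2\alpha>1$ by \citet{Zhao}, and it can fail for $2\alpha=1$ \citep{ERR}. The product inequality for powers of disjoint principal minors is due to \citet{Folkerts}; see also \citet{Wang} and \citet{Zhao}. The positivity argument of Zhao applies to convex increasing functions of logarithms of traces, a class which contains neither the indicators in \eqref{eq:sidak} nor any nonconstant bounded Bernstein function. The equally spaced lines used in Theorem~\ref{thm:2} and Proposition~\ref{prop:1} are the familiar extremal configuration of real plank problems; see, e.g., \citet{OM}.

Two questions are left unresolved. The first is the exact threshold for \eqref{eq:sidak}. Theorems~\ref{thm:1} and~\ref{thm:2} show that the infimum of the reals $\lambda$ for which $R\succeq\lambda\Id_d$ implies \eqref{eq:sidak} in all dimensions lies in $[1/3,1/2]$, but they do not identify it. The second is whether the restrictions on $\alpha$ and on the block sizes can be removed from Theorem~\ref{thm:3}~(a). The restriction $p_i\le2$ comes from identity \eqref{eq:kT}: averaging $k_s$ over the directions of a plane produces an indicator, which is no longer the case in higher dimensions.

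\end{document}
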